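# OPTIMAL CONTROL IN NONCONVEX DOMAINS: A PROOF OF THE ACTIVE SET ASSUMPTION FOR ANALYTIC DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Superconvergence results for control constrained problems usually rest on a hypothesis about the unknown solution: the elements cut by the boundary of the active set have total measure $O(h)$. For linear-quadratic distributed control with positive control cost, this hypothesis is derived from conditions on the data alone. For the Poisson equation on a Lipschitz polytope in $\mathbb R^d$, $d\ge2$, it holds whenever the desired state and the bounds are analytic on the closed domain. On polygons, coercive elliptic operators with analytic coefficients are admitted. The adjoint state may degenerate, and the active set may run into reentrant corners. For nonzero constant bounds, the hypothesis also holds for smooth desired states satisfying an explicit finite order condition and, for the Poisson equation on polygons, for all piecewise constant or piecewise linear ones. It fails for some desired states in $C_c^\infty$. The main tool is a covering theorem for the zeros of functions that are close to polynomials at all small scales.

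**Key words.** Linear-quadratic optimal control problems, control constraints, active set, free boundary, nodal sets, nonconvex domains, superconvergence.

**AMS subject classifications.** 49K20, 49N60, 35B60, 35R35, 65N30

## 1. Introduction.

We study the active set of the optimal control problem

$$\min_{u\in U_{\rm ad}}\ \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\nu2\|u\|_{L^2(\Omega)}^2, \tag{1.1}$$

in which the state $y$ solves

$$Ly=u\quad\text{in }\Omega,\qquad y=0\quad\text{on }\Gamma=\partial\Omega, \tag{1.2}$$

and the controls range over

$$U_{\rm ad}:=\{u\in L^2(\Omega):\ a\le u\le b\ \text{ a.e. in }\Omega\}. \tag{1.3}$$

The set $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded Lipschitz domain, $\nu$ is positive, and

$$Ly:=-\operatorname{div}(A\nabla y)+\mathbf a\cdot\nabla y+a_0y. \tag{1.4}$$

The optimal control $\bar u$ generally has kinks along the boundary of the active set $\mathcal A:=\{x\in\Omega:\bar u(x)\in\{a(x),b(x)\}\}$. Error estimates beyond first order traditionally require that few elements $T$ of a mesh of size $h$ contain such a kink:

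$$\operatorname{meas}\bigcup\{T:\ T\cap\Omega\cap\partial\mathcal A\neq\emptyset\}\le ch. \tag{1.5}$$

Under a hypothesis of this kind, Meyer and Rösch [16] proved order $h^2$ for postprocessed piecewise constant controls. Apel, Rösch, and Winkler [2] obtained the same order on nonconvex polygons by mesh grading. Versions of (1.5) are assumed for piecewise linear controls [19], the Stokes equations [20], three-dimensional domains [3], nonconforming methods [10], and pointwise tracking [6]. The variational discretization of Hinze [15] avoids the issue by leaving the control undiscretized.

It is remarked in [2] that the hypothesis often holds in practice. The usual sufficient condition is that the gradient of the adjoint state does not vanish on the relevant level sets, compare [9]. This is again a property of the unknown solution. We know of no earlier theorem that yields (1.5) for all analytic data.

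Analyticity of the data does not settle the matter directly, since the adjoint state is generally not even $C^5$ across $\partial\mathcal A$. The free boundary lies in zero sets of functions $v$ satisfying

$$|LL^*v-F|\le |v|/\nu, \tag{1.6}$$

with $F$ determined by the data.

Zero sets of $C^\infty$ functions with finite vanishing order were estimated by Bär [5]. For homogeneous second order equations with limited smoothness, Hardt and Simon [14] bounded the Hausdorff measure of the zero set, and Naber and Valtorta [17] bounded the volume of its neighborhoods. Homogeneous equations of higher order were treated by Han [12], by Han, Hardt, and Lin [13], and, closest to (1.6) with $F=0$, by Zhu [24]. A standard ingredient in the nonsmooth theory is that zeros of high order form a set of codimension two. A source term destroys this property, as $v=x_1^{14}$ shows. Moreover, for the common constraint $u\ge0$ the free boundary can reach $\Gamma$ and its singular points.

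We prove (1.5) for analytic data on polygons and, if $A$ is constant, on Lipschitz polytopes of any dimension. Two further theorems cover classes of smooth and of discontinuous desired states. The argument does not use the codimension of the degenerate zeros. It shows that every point has a direction, taken from a fixed finite set, in which zeros can be seen at only a bounded number of dyadic distances. Counting the scales at which a function is not almost homogeneous is an idea from [8, 17]. We also use a three-radii argument in the manner of Simon [21], and Campanato's iteration.

Section 2 collects assumptions and regularity facts, and Section 3 states the main results. Section 4 is devoted to the covering theorem. In Section 5 we verify its hypotheses and prove the positive results. The counterexample occupies Section 6.

The letter $c$ stands for positive constants that may depend on the control problem, but not on the points, radii and mesh sizes under consideration. We write $s\sim t$ for $c^{-1}t\le s\le ct$.

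## 2. Regularity.

The coefficients of $L$ and the bounds $a<b$ belong to $C^\infty(\bar\Omega)$. The matrix $A$ is symmetric and uniformly positive definite, $a_0-\frac12\operatorname{div}\mathbf a\ge0$, and $y_d\in L^\infty(\Omega)$. The following is standard, see [22] and [11, Chapter 8].

**Lemma 2.1.** *Problem (1.1)–(1.3) has a unique solution $\bar u$. It is characterized by the existence of $\bar y,\bar p\in H_0^1(\Omega)$ with*

$$L\bar y=\bar u,\qquad L^*\bar p=\bar y-y_d,\qquad \bar u=\Pi_{[a,b]}q,\qquad q:=-\bar p/\nu, \tag{2.1}$$

*where $\Pi_{[a,b]}q=\max(a,\min(b,q))$. Both $\bar y$ and $\bar p$ are continuous on $\bar\Omega$.*

Fix a bound $\beta\in\{a,b\}$ and suppose that $y_d\in C^\infty(\Omega)$. Put

$$v:=q-\beta,\qquad z:=\nu^{-1}(y_d-\bar y)-L^*\beta,\qquad F=F_\beta:=\nu^{-1}(Ly_d-\beta)-LL^*\beta. \tag{2.2}$$

Then $Lz-F=(\beta-\bar u)/\nu$. Since $|\bar u-\beta|\le|v|$, we obtain

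$$L^*v=z,\qquad |Lz-F|\le|v|/\nu\qquad\text{in }\Omega. \tag{2.3}$$

If $y_d$ is smooth on $\bar\Omega$, then also

$$v=g_0:=-\beta,\qquad z=g_1:=\nu^{-1}y_d-L^*\beta\qquad\text{on }\Gamma. \tag{2.4}$$

The functions $F,g_0,g_1$ depend only on the data. For $L=-\Delta$ and constant $\beta$ we have $F_\beta=-(\Delta y_d+\beta)/\nu$.

For functions on a closed set $\omega$, which is $\bar\Omega$ unless stated otherwise, we write

$$\|f\|_{x,r}:=\sup_{\omega\cap B_r(x)}|f|.$$

Let $\mathcal P_D$ be the space of polynomials of degree at most $D$. If

$$\operatorname{meas}(\omega\cap B_r(x))\ge\vartheta r^d, \tag{2.5}$$

the Remez inequality [7] gives, with constants depending only on $d,D,\vartheta$,

$$\|P\|_{x,r}\sim\sum_{j\le D}r^j|\nabla^jP(x)|\qquad\text{for all }P\in\mathcal P_D. \tag{2.6}$$

**Lemma 2.2.** *Let $X\subset\omega$ be compact, and let (2.5) hold for $x\in X$ and small $r$. Let $f$ be smooth near $X$, and let its zeros in $X$ have order at most $m$. Denote by $T_xf$ its Taylor polynomial of degree $m$ at $x$. There is $r_0>0$ such that, for $x\in X$, $0<r\le s\le r_0$, and $j\le2$,*

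$$r^m\le c\|f\|_{x,r},\qquad \|f\|_{x,s}\le c(s/r)^m\|f\|_{x,r},\qquad r^j\sup_{B_r(x)}|\nabla^j(f-T_xf)|\le cr\|f\|_{x,r}.$$

*Proof.* The sum $\sum_{j\le m}|\nabla^jf|$ is bounded below on $X$, so $r^m\le c\|T_xf\|_{x,r}$ by (2.6). The Taylor remainder and its scaled derivatives are $O(r^{m+1})$. Hence $\|f\|_{x,r}\sim\|T_xf\|_{x,r}$ for small $r$, and the assertions follow from (2.6). □

By compactness, a suitable $m$ exists whenever $f$ has no zero of infinite order in $X$. The last two estimates also hold for $f\equiv0$.

## 3. Active sets and main results.

The free boundary $\Omega\cap\partial\mathcal A$ is contained in $Z_a\cup Z_b$, where $Z_\beta:=\{x\in\Omega:q(x)=\beta(x)\}$. We shall establish two properties:

$$Z_\beta\text{ can be covered by }ch^{1-d}\text{ balls of radius }h,\qquad 0<h\le1, \tag{3.1}$$

$$\operatorname{meas}\{x\in\Omega:|q(x)-\beta(x)|\le\varepsilon\}\le c\varepsilon^\kappa,\qquad\varepsilon>0. \tag{3.2}$$

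The first implies that $Z_\beta$ has finite $(d-1)$-dimensional Hausdorff measure. The second is a quantitative form of strict complementarity, of the type used for convergence rates of semismooth Newton methods [23].

**Theorem 3.1.** *Let $\Omega$ be a Lipschitz polytope. Let $y_d$, the bound $\beta\in\{a,b\}$, and the coefficients of $L$ be analytic near $\bar\Omega$. If $d\ge3$ and $F_\beta\equiv0$, assume also that $A$ is constant. Then either $q\equiv\beta$, or (3.1) and (3.2) hold with some $\kappa>0$.*

In the first alternative $\bar u\equiv\beta$, and there is no free boundary. When the bound does not vanish on $\Gamma$, less is required of the domain and the data.

**Theorem 3.2.** *Let $\Omega$ be a bounded Lipschitz domain, let $y_d\in C^\infty(\Omega)\cap L^\infty(\Omega)$, and let $\beta\in\{a,b\}$ have no zero on $\Gamma$. Suppose that $F_\beta$ either vanishes identically or has no zero of infinite order in $\Omega$. Then (3.1) and (3.2) hold with some $\kappa>0$. If all zeros of $F_\beta$ have order at most $m$, one can take $\kappa=1/(m+4)$.*

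**Theorem 3.3.** *Let $\Omega$ be a Lipschitz polygon, $L=-\Delta$, and let $\beta\in\{a,b\}$ be a nonzero constant. On each triangle of a fixed triangulation of $\Omega$, let $y_d$ be a polynomial whose Laplacian differs from $-\beta$ throughout the closed triangle. Then (3.1) and (3.2) hold with $\kappa=1/4$.*

Theorem 3.3 includes every piecewise constant or piecewise linear $y_d$, continuous or not. The three theorems are proved in Section 5.

To draw the numerical consequence, we recall the setting of [2]. The domain is a polygon with one reentrant corner, whose singular exponent is $\lambda$, and the bounds are constant. Elements at the corner have diameter $\sim h^{1/\mu}$, and elements at distance $r_T>0$ from it have diameter $\sim hr_T^{1-\mu}$, where $0<\mu<\lambda$. States are piecewise linear and controls are piecewise constant. The discrete adjoint state $\bar p_h$ defines $\tilde u_h:=\Pi_{[a,b]}(-\bar p_h/\nu)$.

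Let $K_1$ be the union of the triangles on which $\bar u$ is not in the weighted space $V^{2,2}_{2-2\mu}(T)$. This space equals $H^2(T)$ unless $T$ touches the corner. Corollary 3.3 and Theorem 3.4 of [2] state that $\operatorname{meas}K_1\le ch$ implies

$$\|\bar u-\tilde u_h\|_{L^2(\Omega)}+\|\bar y-\bar y_h\|_{L^2(\Omega)}+\|\bar p-\bar p_h\|_{L^2(\Omega)}\le ch^2. \tag{3.3}$$

**Corollary 3.4.** *Let each bound satisfy the hypotheses of one of Theorems 3.1–3.3. Then (1.5) holds for every mesh with element diameters at most $h$. In the setting of [2], estimate (3.3) holds without any assumption on $\bar u$.*

*Proof.* We may assume $q\not\equiv a$ and $q\not\equiv b$, since otherwise there is no free boundary. By (3.1), the $ch$-neighborhood of $Z_a\cup Z_b$ has measure $O(h)$, which gives (1.5). In the setting of [2], consider a triangle that meets neither the free boundary nor the corner. There $\bar u$ equals $a$, $b$, or $q$, and so belongs to $H^2(T)$. Thus $\operatorname{meas}K_1\le ch$. □

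Smoothness alone is not enough, as will be shown in Section 6.

**Theorem 3.5.** *Let $L=-\Delta$, and let $a<0<b$ be constants. For every $\Omega$ and $\nu>0$ there is $y_d\in C_c^\infty(\Omega)$ for which $\Omega\cap\partial\mathcal A$ has positive Lebesgue measure. The elements with $\bar u\notin H^2(T)$ have total measure bounded below by a positive number independent of the mesh.*

**Remark 3.6.** The constants in (3.1) and (3.2) come from compactness arguments, and their dependence on $\nu$ is not quantified. We do not assert that $\mathcal A$ has finitely many components.

## 4. Results on zero sets.

No differential equation is involved in this section.

**Theorem 4.1.** *Let $\omega\subset\mathbb R^d$ be closed, $v\in C(\omega)$, and $X\subset\omega$ with $\operatorname{diam}X\le R$. Let $\alpha,M,\vartheta>0$ and $D\in\mathbb N$. Suppose that, for all $x\in X$ and $0<r\le R$, condition (2.5) holds, $\|v\|_{x,r}>0$, and*

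$$\inf_{P\in\mathcal P_D}\|v-P\|_{x,r}\le M(r/R)^\alpha\|v\|_{x,r}. \tag{4.1}$$

*Then, for $0<h\le R$, the set*

$$N_h:=\{x\in X:\ |v(x)|\le\|v-v(x)\|_{x,h}\} \tag{4.2}$$

*can be covered by $c(R/h)^{d-1}$ balls of radius $h$, where $c$ depends only on $d,D,\alpha,M,\vartheta$.*

The set $N_h$ contains all zeros of $v$ in $X$, and

$$|v(x)|\ge\tfrac12\|v\|_{x,h}\qquad\text{for }x\in X\setminus N_h. \tag{4.3}$$

For the proof we scale to $R=1$ and put $r_j:=2^{-j}$. The maximum norm of a polynomial $H$ on the unit ball is denoted by $\|H\|$. Let $\mathcal H_k$ be the set of homogeneous polynomials of degree $k$ with norm one.

**Lemma 4.2.** *For every $\varepsilon>0$ there is $J=J(\varepsilon,d,D,\alpha,M,\vartheta)$ with the following property. For each $x\in X$ there are $H_k\in\mathcal H_k$, $0\le k\le D$, and a set $I(x)$ of at most $J$ integers such that every $j\ge0$ outside $I(x)$ admits $k$ and $\lambda>0$ with*

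$$|\lambda^{-1}v(x+r_j\xi)-H_k(\xi)|\le\varepsilon\qquad\text{whenever }|\xi|<1,\ x+r_j\xi\in\omega. \tag{4.4}$$

*Proof.* Take $x=0$. Let $P_j$ attain the infimum in (4.1) for $r=r_j$, and let $P_{j,k}$ be its homogeneous part of degree $k$. Put

$$\lambda_{j,k}:=r_j^k\|P_{j,k}\|,\qquad\lambda_j:=\max_k\lambda_{j,k}.$$

We consider only $j\ge j_0$, with $j_0$ large. Then $\lambda_j\sim\|v\|_{0,r_j}$ by (2.6). Comparing $P_j$ and $P_{j+1}$ on $\omega\cap B_{r_{j+1}}$ and using (2.6) again gives

$$r_j^k\|P_{j+1,k}-P_{j,k}\|\le\varepsilon_j\lambda_j,\qquad|\lambda_{j+1,k}-2^{-k}\lambda_{j,k}|\le\varepsilon_j\lambda_j, \tag{4.5}$$

where $\varepsilon_j:=c2^{-\alpha j}$. We may assume $\varepsilon_j\le2^{-D-3}$.

Choose $k_j$ with $\lambda_{j,k_j}=\lambda_j$. For $k>k_j$, (4.5) yields

$$\lambda_{j+1,k}\le(2^{-k_j-1}+\varepsilon_j)\lambda_j<(2^{-k_j}-\varepsilon_j)\lambda_j\le\lambda_{j+1,k_j}.$$

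Thus $k_{j+1}\le k_j$, and the sets $I_k:=\{j\ge j_0:k_j=k\}$ are intervals of integers.

On $I_k$ we have $\|P_{j+1,k}-P_{j,k}\|\le\varepsilon_j\|P_{j,k}\|$. The normalized polynomials $P_{j,k}/\|P_{j,k}\|$, $j\in I_k$, therefore stay within $c2^{-\alpha j_0}$ of the first of them, which we call $H_k$. If $I_k$ is empty, choose $H_k$ arbitrarily.

It remains to bound the ratios $\tau_{j,l}:=\lambda_{j,l}/\lambda_j\le1$ for $l\ne k$. If $j,j+1\in I_k$, then (4.5) gives $\tau_{j+1,l}=2^{k-l}\tau_{j,l}+O(\varepsilon_j)$. Consequently,

$$\tau_{j+1,l}\le\tfrac12\tau_{j,l}+c\varepsilon_j\quad(l>k),\qquad\tau_{j,l}\le\tfrac12\tau_{j+1,l}+c\varepsilon_j\quad(l<k).$$

If $j-n,\dots,j+n\in I_k$, iteration shows that $\tau_{j,l}\le2^{-n}+c2^{-\alpha j_0}$ for all $l\ne k$. For such $j$, the left side of (4.4) with $\lambda=\lambda_j$ is at most $c(2^{-n}+2^{-\alpha j_0})$. Choose $n$ and $j_0$ so that this is at most $\varepsilon$. No more than $j_0+2n(D+1)$ indices have been excluded. □

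**Lemma 4.3.** *Let $Y\subset\mathbb R^d$ be finite. Suppose that, for each $x\in Y$, the distances from $x$ to the other points of $Y$ lie in at most $J$ of the intervals $(2^{-j-1},2^{-j}]$, $j\in\mathbb Z$. Then $\#Y\le C^J$, with $C$ depending only on $d$.*

*Proof.* Start with $Y_0=Y$. If $Y_i$ has diameter $\ell_i>0$, divide it into at most $C$ parts of diameter at most $\ell_i/8$, and let $Y_{i+1}$ be a part with the most points. After $n$ steps a single point $x$ remains, and $\#Y\le C^n$. Each $Y_i$ with $i<n$ contains a point whose distance from $x$ lies in $[\ell_i/2,\ell_i]$. These distances belong to different dyadic intervals, so $n\le J$. □

*Proof of Theorem 4.1.* For every tuple in the compact set $\mathcal H_0\times\dots\times\mathcal H_D$ there is a unit vector at which none of its members vanishes. Hence there are a finite set $\mathcal E$ of unit vectors and a number $\eta>0$, depending only on $d$ and $D$, such that each tuple satisfies

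$$\min_k|H_k(e)|\ge\eta\qquad\text{for some }e\in\mathcal E.$$

Put $\tau:=8^{-D}\eta$ and apply Lemma 4.2 with $\varepsilon=\tau/8$. Assign to each $x\in X$ a vector $e(x)\in\mathcal E$ that has this property for the tuple belonging to $x$.

Fix $e\in\mathcal E$, and cover $X$ by $ch^{1-d}$ tubes parallel to $e$ with cross sections of diameter at most $h$. Let $x,x'\in N_h$ lie in one tube, with $e(x)=e$ and $|x-x'|\ge\Lambda h$. The constant $\Lambda\ge2$ is chosen below. Define $j\ge-1$ by $r_j/4<|x-x'|\le r_j/2$. We claim that

$$j\in I(x)\cup\{-1\}. \tag{4.6}$$

Suppose not, so that (4.4) is available. Write $x'-x=te+\zeta$ with $|\zeta|\le h$. Then $|t|\ge r_j/8$, whence $|H_k(te/r_j)|\ge\tau$. Every point of $B_h(x')$ has the form $x+r_j\xi$ with $|\xi|<1$ and $|\xi-te/r_j|\le1/\Lambda$. For $\Lambda$ large, depending only on $d$ and $D$, it follows that

$$|\lambda^{-1}v-H_k(te/r_j)|\le\tau/4\qquad\text{on }\omega\cap B_h(x').$$

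Thus $|v(x')|\ge\frac34\lambda\tau$ and $\|v-v(x')\|_{x',h}\le\frac12\lambda\tau$. This contradicts $x'\in N_h$ and proves (4.6).

By (4.6) and Lemma 4.3, a $\Lambda h$-separated subset of $\{x\in N_h:e(x)=e\}$ within one tube has at most $c$ points. This part of $N_h$ is therefore covered by $c$ balls of radius $h$. Summing over the tubes and over $\mathcal E$ completes the proof. □

## 5. Growth properties of the adjoint state.

We treat two situations together, with $v,z,F$ from (2.2).

*The setting of Theorem 3.1, with $v\not\equiv0$.* Put $X:=\bar\Omega$ and fix a triangulation of $\Gamma$. Its closed $(d-1)$-simplices are called facets. For $k<d$, let $\Sigma_k$ be the union of its simplices of dimension at most $k$. Put $\Sigma_{-1}:=\emptyset$, $\Sigma_d:=X$, and

$$\delta_k(x):=\min\{1,\operatorname{dist}(x,\Sigma_k)\},\qquad\rho(x):=r_0\,\delta_{k-1}(x)\quad\text{for }x\in\Sigma_k\setminus\Sigma_{k-1}.$$

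For small $r_0\in(0,1)$, the ball $B_{\rho(x)}(x)$ meets only facets containing $x$. In this ball $\Omega$ coincides with $x+K_x$, where $K_x$ belongs to a finite family of connected Lipschitz cones. For $x\notin\Sigma_{d-2}$, the cone is a half-space or $\mathbb R^d$.

*The setting of Theorem 3.2.* Put $X:=\{|v|\le\frac12\min_\Gamma|\beta|\}$, a compact subset of $\Omega$. Choose $4r_0<\min\{1,\operatorname{dist}(X,\Gamma)\}$, and set $\Sigma_d:=X$ and $\Sigma_k:=\emptyset$ for $k<d$. Then $\rho(x)=r_0$ and $K_x=\mathbb R^d$. Here $v\not\equiv0$ because $v=-\beta$ on $\Gamma$.

In both situations, $F$ either vanishes identically or satisfies Lemma 2.2. In the first, analyticity gives the same alternative for $g_0$ and $g_1$ on each facet, regarded as a subset of its hyperplane. We take common values of $m$ and $r_0$ for all these functions. The quantity to be controlled is

$$\Psi(x,r):=\|v\|_{x,r}+r^2\|z\|_{x,r}+r^4\|F\|_{x,r}.$$

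We say that $\Psi$ has *finite order* at $x$ if $\limsup_{r\to0}r^{-\gamma}\Psi(x,r)=\infty$ for some $\gamma$.

The first lemma is a unique continuation statement. Its proof uses a convex weight, an argument of the kind found in Agmon and Nirenberg [1].

**Lemma 5.1.** *Let $K$ be a connected Lipschitz cone, and let $U\in H^1(K\cap B_R;\mathbb R^2)$ vanish on $\partial K\cap B_R$. Suppose that*

$$|\operatorname{div}(A\nabla U)|\le c(|U|+|\nabla U|), \tag{5.1}$$

*and that $\sup_{K\cap B_r}|U|=O(r^n)$ for every $n$. If $K=\mathbb R^d$, or $A$ is constant, or $d=2$, then $U$ vanishes near the origin.*

*Proof.* For $K=\mathbb R^d$ this is Aronszajn's theorem [4], which includes systems of inequalities with a common principal part. So let $K\ne\mathbb R^d$.

If $A$ is constant, a linear transformation gives $A=I$. If $d=2$, isothermal coordinates lead to (5.1) with $A=I$ in a sector with smooth curved sides. Near its vertex, this is the conformal image of a straight sector of the same opening, and the modulus of the derivative of the map is bounded above and away from zero [18, Theorem 3.9]. The hypotheses are preserved under these maps. We may thus assume $A=I$.

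Put $t=-\log r$, $G=K\cap S^{d-1}$, and $W(t)=r^{(d-2)/2}U(r\,\cdot)$. With the Dirichlet Laplace–Beltrami operator $\Delta_G$, the operator $B:=(-\Delta_G+(d-2)^2/4)^{1/2}$ is positive definite. In the norm of $L^2(G)$,

$$W''-B^2W=f,\qquad\|f(t)\|\le ce^{-t}N(t),\qquad N^2:=\|W'\|^2+\|BW\|^2.$$

By Caccioppoli's inequality, $e^{nt}N$ is square integrable near $\infty$ for every $n$. Expand in eigenfunctions of $B$, with eigenvalues $\mu_k$. The functions $w_k^\pm:=W_k'\pm\mu_kW_k$ satisfy $(w_k^\pm)'\mp\mu_kw_k^\pm=f_k$, and the sum of their squares is $2N^2$.

Let $\psi(t):=\tau(t+e^{-t})$ with $\tau>0$. For real $\mu$ and $Y\in H^1(\mathbb R)$ supported in $t>0$, integration by parts gives

$$\int|Y'-(\psi'+\mu)Y|^2\,dt\ge\int\psi''|Y|^2\,dt.$$

Apply this to $Y=e^\psi\chi w_k^\pm$, where the smooth function $\chi$ is zero for $t\le t_0$ and one for $t\ge t_0+1$, with $t_0$ large. Summation yields

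$$\tau\int e^{2\psi-t}\chi^2N^2\,dt\le c\int e^{2\psi-2t}\chi^2N^2\,dt+c\int_{t_0}^{t_0+1}e^{2\psi}N^2\,dt.$$

For large $\tau$, the first term on the right is absorbed. Since $\psi$ is increasing, letting $\tau\to\infty$ gives $N=0$ for $t>t_0+1$. □

**Corollary 5.2.** *The function $\Psi$ has finite order at every $x\in X$. In particular, $\Psi(x,r)>0$ for $r>0$.*

*Proof.* This follows from Lemma 2.2 if $F\not\equiv0$, or if $g_0$ or $g_1$ is not identically zero on some facet containing $x$. Otherwise $U=(v,z)$ satisfies (5.1) in $\Omega$ and vanishes on $\Gamma$ near $x$. Infinite order at $x$ would give $U=0$ near $x$ by Lemma 5.1. The interior case of that lemma would then give $U=0$ in $\Omega$, contrary to $v\not\equiv0$. □

**Lemma 5.3.** *Let $x_n\to x_0$ in $X$ and $r_n\to0$, and put $\Psi_n:=\Psi(x_n,r_n)$. Suppose that $\limsup_n\Psi(x_n,Rr_n)/\Psi_n<\infty$ for every $R$. Along a subsequence, the domains $(\Omega-x_n)/r_n$ converge to a translated cone $\Omega_\infty$, and*

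$$\Psi_n^{-1}\,(v,\ r_n^2z,\ r_n^4F)(x_n+r_n\,\cdot)\to(v_\infty,z_\infty,F_\infty) \tag{5.2}$$

*locally uniformly up to the boundary. The function $v_\infty$ is analytic in $\Omega_\infty$ and not identically zero. The quantity $\Psi_\infty$ formed from the limits has finite order at the origin.*

*Proof.* Pass to a subsequence along which each $\operatorname{dist}(x_n,\Sigma_k)/r_n$ converges in $[0,\infty]$, and take the least $k$ with a finite limit. Use the cone at a point of $\Sigma_k$ nearest to $x_n$. Along a further subsequence, the rescaled domains then agree, in every fixed ball and for large $n$, with convergent translates of one cone.

By Lemma 2.2, the rescaled $F$, and the rescaled boundary values on each facet, converge along a subsequence to polynomials, together with their first derivatives. Caccioppoli's inequality and the boundary Hölder estimate [11, Theorem 8.29], applied to (2.3), give local $H^1$ and Hölder bounds. This proves (5.2).

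With $L_0:=-\operatorname{div}(A(x_0)\nabla\,\cdot)$, the limits satisfy $L_0v_\infty=z_\infty$ and $L_0z_\infty=F_\infty$. Hence they are analytic. If $v_\infty$ were zero, all three would be zero, contrary to the normalization.

Finite order is clear if $F_\infty$, or a boundary polynomial on a facet through the origin, is nonzero. Otherwise it follows from analyticity and Lemma 5.1 with constant coefficients. □

**Lemma 5.4.** *Fix $x_0\in X$. For all $\gamma>m+4$ outside a countable set there are $C_\gamma\ge1$ and $r_\gamma>0$ such that*

$$s^{-\gamma}\Psi(x,s)\le C_\gamma\max\{r^{-\gamma}\Psi(x,r),\ R^{-\gamma}\Psi(x,R)\} \tag{5.3}$$

*whenever $x\in X$, $|x-x_0|\le r_\gamma$, and $0<r\le s\le R\le\min\{r_\gamma,\rho(x)\}$.*

*Proof. Step 1: the model problem.* Let $K$ be one of our cones and $L_0$ as above. Let $H$ be a bounded solution of $L_0H=0$ in $K\cap B_1$ that vanishes continuously on $\partial K$. After a linear transformation, $H$ is harmonic. By separation of variables, its mean square over the part of the cone within radius $t$ is $\sum_k c_k^2t^{2\mu_k}$. The exponents $\mu_k\ge0$ form a discrete set depending only on $K$ and $A(x_0)$.

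Suppose that $\gamma>0$ has distance at least $\sigma>0$ from the exponents of all our cones. Estimate the terms with $\mu_k<\gamma$ from a radius comparable to $\theta^2$, and the others from a radius comparable to one. The local maximum estimate then gives, for small $\theta$,

$$\|H\|_{0,\theta}\le c\,\theta^\sigma\max\{\theta^{-\gamma}\|H\|_{0,\theta^2},\ \theta^\gamma\|H\|_{0,1}\}. \tag{5.4}$$

We exclude those $\gamma$ for which $\gamma$ or $\gamma-2$ is an exponent. We then fix $\theta\le1/2$ so that $c\theta^\sigma\le1/8$ for both values.

*Step 2: variable coefficients.* Let $\mathcal L$ be $L$ or $L^*$. For $x$ close to $x_0$, small $s\le\rho(x)$, and continuous $H^1$ functions $w$, we claim that

$$\|w\|_{x,\theta s}\le\tfrac14\max\{\theta^{-\gamma}\|w\|_{x,\theta^2s},\ \theta^\gamma\|w\|_{x,s}\}+c\Big(s^2\|\mathcal Lw\|_{x,s}+\sup_{\Gamma\cap B_s(x)}|w|\Big), \tag{5.5}$$

and likewise with $\gamma-2$ in place of $\gamma$.

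Otherwise there are counterexamples with $x_n\to x_0$, $s_n\to0$, $c=n$, and a fixed cone. Rescale them to $s_n=1$ and normalize the left side to one. The maximum is then at most $4$, while the sources and the boundary values tend uniformly to zero. The interior and boundary oscillation estimates [11, Theorems 8.22 and 8.27] give a subsequence converging locally uniformly in $\bar K\cap B_1$. Its limit contradicts (5.4).

*Step 3: the system.* Put $s_j=\theta^jR$ for $0\le j\le J$, where $J$ is the first index with $s_J\le r$. Define

$$V_j:=s_j^{-\gamma}\|v\|_{x,s_j},\qquad W_j:=s_j^{2-\gamma}\|z\|_{x,s_j},$$

and let $V,W$ be their maxima over $j$. Let $Q$ be the maximum on the right of (5.3). The values at $j=0$ and $j=J$ are at most $cQ$. Since $\gamma>m+4$, Lemma 2.2 bounds the data at every scale by the data at scale $s_J$. By (2.4), therefore,

$$s_j^{-\gamma}\Big(s_j^4\|F\|_{x,s_j}+\sup_{\Gamma\cap B_{s_j}(x)}(|g_0|+s_j^2|g_1|)\Big)\le cQ.$$

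Apply (5.5) to $v$ with exponent $\gamma$ and to $z$ with exponent $\gamma-2$. In view of (2.3),

$$V\le\tfrac14V+cW+cQ,\qquad W\le\tfrac14W+cR^4V+cQ.$$

For small $r_\gamma$ this gives $V+W\le cQ$. Intermediate radii are covered by the monotonicity of $\Psi(x,\cdot)$. □

The next lemma makes the growth control uniform up to corners and edges.

**Lemma 5.5.** *There is $\gamma>0$ such that, for $x\in X$ and $0<s\le r\le r_0$,*

$$\Psi(x,r)\le c\|v\|_{x,r},\qquad\|v\|_{x,r}\le c(r/s)^\gamma\|v\|_{x,s}. \tag{5.6}$$

*Proof.* We first prove the doubling inequality

$$\Psi(x,2r)\le c\,\Psi(x,r),\qquad x\in X,\ 0<r\le r_0. \tag{5.7}$$

Suppose that, in the setting of Lemma 5.4, some $s\le R$ satisfies

$$s^{-\gamma}\Psi(x,s)>C_\gamma R^{-\gamma}\Psi(x,R). \tag{5.8}$$

Then (5.3) gives $s^{-\gamma}\Psi(x,s)\le C_\gamma r^{-\gamma}\Psi(x,r)$ for all $r\le s$. A second application, with radii $r,2r,s$, yields (5.7) for $r\le s/2$, with constant $2^\gamma C_\gamma^2$.

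We prove (5.7) on $\Sigma_k$ by induction on $k$, the case $k=-1$ being empty. Suppose that $\Psi(x_n,2r_n)/\Psi(x_n,r_n)\to\infty$ with $x_n\in\Sigma_k\setminus\Sigma_{k-1}$ and $x_n\to x_0$. Corollary 5.2 implies $r_n\to0$. After passing to a subsequence there are two cases.

*Case 1: $\rho(x_n)$ is bounded below.* Choose $\gamma$ admissible in Lemma 5.4 and so large that $r^{-\gamma}\Psi(x_0,r)$ is unbounded as $r\to0$. Fix a positive $R\le\min\{r_\gamma,\inf_n\rho(x_n)\}$. For each fixed $s$ we have $\Psi(x_n,s)\ge\Psi(x_0,s/2)$ for large $n$. Hence there is one $s>0$ for which (5.8) holds at all $x_n$ with $n$ large. This is a contradiction.

*Case 2: $\rho(x_n)\to0$.* Put $\ell_n:=2\operatorname{dist}(x_n,\Sigma_{k-1})$. The induction hypothesis at a nearest point of $\Sigma_{k-1}$ gives (5.7) at $x_n$ for $r\ge\ell_n$. Thus Lemma 5.3 applies with the radii $\ell_n$.

Choose an admissible $\gamma$ for which $\sigma^{-\gamma}\Psi_\infty(0,\sigma)$ is unbounded as $\sigma\to0$. For a suitable fixed small $\sigma$ and all large $n$, (5.8) holds at $x_n$ with

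$$R=\rho(x_n)=r_0\ell_n/2,\qquad s=\sigma\ell_n.$$

This gives (5.7) for $r\le\sigma\ell_n/2$. In the remaining range $\sigma\ell_n/2\le r\le\ell_n$, it follows from $\Psi_\infty(0,\sigma/2)>0$ and $\Psi(x_n,2\ell_n)\le c\Psi(x_n,\ell_n)$. Again we have a contradiction, and (5.7) is proved.

Now suppose that $\|v\|_{x_n,r_n}/\Psi(x_n,r_n)\to0$ and $x_n\to x_0$. If $r_n$ does not tend to zero, then $v$ vanishes near $x_0$. So do $z$ and $F$ by (2.3), contrary to Corollary 5.2. If $r_n\to0$, Lemma 5.3 applies by (5.7). It produces a nonzero analytic $v_\infty$ vanishing on $\Omega_\infty\cap B_1$, which is impossible.

This proves the first estimate in (5.6). The second follows by iterating (5.7). □

Fix an integer $D\ge\max\{m+4,\gamma+1\}$, with $\gamma$ from Lemma 5.5, and put

$$E(x,r):=\inf_{P\in\mathcal P_D}\|v-P\|_{x,r},\qquad e(x,r):=E(x,r)/\|v\|_{x,r}\le1.$$

**Lemma 5.6.** *For $x\in X\setminus\Sigma_{d-2}$ and $0<r\le r_0$,*

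$$e(x,r)\le c\,r/\delta_{d-2}(x). \tag{5.9}$$

*Proof.* We begin by showing that, for $r\le\rho(x)$ and $0<\theta\le1$,

$$E(x,\theta r)\le c\,\theta^{D+1}E(x,r)+cr\|v\|_{x,r}, \tag{5.10}$$

with $c$ independent of $\theta$. Recall that $K_x$ is a half-space or $\mathbb R^d$.

Rescale as in (5.2), normalizing by $\|v\|_{x,r}$. By (5.6), the rescaled $v,z,F$ are bounded by $c$ in the unit ball. The coefficients of the rescaled operators differ by $O(r)$ from those of $L_0=-\operatorname{div}(A(x)\nabla\,\cdot)$. By Lemma 2.2, the rescaled data $F,g_0,g_1$ differ by $O(r)$ in $C^2$ from bounded polynomials $\hat F,\hat g_0,\hat g_1$ of degree at most $m$.

Local estimates [11, Theorems 9.11 and 9.13] now bound $v$ and $z$ in $W^{2,p}(K_x\cap B_{1/2})$, for a fixed $p>d$. Hence $L_0v-z$ and $L_0z-\hat F$ are $O(r)$ in $L^p$. We remove these residuals and the errors in the boundary data by solving two Dirichlet problems. This gives

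$$L_0\hat v=\hat z,\quad L_0\hat z=\hat F\quad\text{in }K_x\cap B_{1/2},\qquad\hat v=\hat g_0,\quad\hat z=\hat g_1\quad\text{on }\partial K_x\cap B_{1/2},$$

with $|\hat v-v|+|\hat z-z|\le cr$ by the maximum principle [11, Theorem 8.16].

After a linear transformation and restriction to a ball of fixed size, we may assume $L_0=-\Delta$. The Poisson equation with polynomial source and polynomial values on a hyperplane has a polynomial solution. Using this twice, we find a polynomial of degree at most $m+4$ with the same data as $\hat v$. The difference is biharmonic. In the half-space case it extends by odd reflection to a biharmonic function on the ball.

Thus $\hat v\in\mathcal B+\mathcal P_D$, where $\mathcal B$ consists of the bounded biharmonic functions on the ball, or of the restrictions of the odd ones to the half-ball. The space $\mathcal B$ is closed in $L^\infty$, and hence so is $\mathcal B+\mathcal P_D$. By the closed graph theorem, the derivatives of order $D+1$ of its members are bounded on a smaller ball by a constant times their maximum norm.

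Apply this to $\hat v-P$, where $P$ attains $E(x,r)$, and use Taylor's formula. We obtain (5.10) for small $\theta$. For the other values of $\theta$ it is trivial.

By (5.6), (5.10), and the choice of $D$,

$$e(x,\theta r)\le c\theta^2e(x,r)+c\theta^{-\gamma}r.$$

Fix $\theta$ with $c\theta\le1/2$. Iteration, together with (5.6) for intermediate radii, gives

$$e(x,r)\le cr\Big(1+\frac{e(x,\rho(x))}{\rho(x)}\Big),\qquad r\le\rho(x). \tag{5.11}$$

Since $e\le1$, this proves (5.9) for $x\in\Gamma\setminus\Sigma_{d-2}$. It also proves it in the setting of Theorem 3.2.

Finally, let $x$ be an interior point of the polytope. By (5.11), it suffices to consider $r\ge\rho(x)$. We may assume $r<r_0^2\delta_{d-2}(x)/4$, as otherwise (5.9) is trivial. A nearest point $x'\in\Gamma$ then satisfies $|x-x'|\le r/r_0$ and $\delta_{d-2}(x')\ge\delta_{d-2}(x)/2$. Since

$$B_r(x)\subset B_{2r/r_0}(x')\subset B_{3r/r_0}(x),$$

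the estimate at $x'$ and (5.6) give the estimate at $x$. □

We can now prove the main results.

*Proof of Theorems 3.1 and 3.2.* It suffices to consider small $h$. Define $N_h\subset X$ by (4.2).

In the setting of Theorem 3.2, divide $X$ into finitely many sets of diameter at most $r_0$. Lemma 5.6 and Theorem 4.1, with $\alpha=1$, show that $ch^{1-d}$ balls of radius $h$ cover $N_h$.

In the setting of Theorem 3.1, consider the layers

$$X_i:=\{x\in\bar\Omega:\ 2^{-i-1}<\delta_{d-2}(x)\le2^{-i}\},\qquad i\ge0.$$

Each $X_i$ is a union of $c2^{i(d-2)}$ sets of diameter at most $R_i:=r_02^{-i}$. By Lemma 5.6, Theorem 4.1 applies to all these sets with the same constants. The part of $N_h$ in the layers with $R_i\ge h$ is therefore covered by

$$c\sum_{i\ge0}2^{i(d-2)}(2^{-i}/h)^{d-1}\le ch^{1-d}$$

balls of radius $h$. The rest of $\bar\Omega$ lies within distance $ch$ of $\Sigma_{d-2}$ and needs only $ch^{2-d}$ balls.

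In both settings $Z_\beta\subset N_h$, which proves (3.1). Moreover, $\operatorname{meas}N_h\le ch$. By (4.3) and (5.6), we have $|v|\ge c^{-1}h^\gamma$ on $X\setminus N_h$. Outside $X$, the function $|v|$ is bounded below. This proves (3.2) with $\kappa=1/\gamma$.

If the zeros of $F$ have order at most $m$, then (5.6) and Lemma 2.2 give $h^{m+4}\le c\|v\|_{x,h}$. In that case we may take $\kappa=1/(m+4)$. □

*Proof of Theorem 3.3.* Let $v=q-\beta$. The set $Z_\beta$ is compact in $\Omega$, so it suffices to work near one of its points, taken as the origin. A small disk about this point is a finite union of convex sectors on which $y_d$ is a polynomial. In polar coordinates, $y_d=\sum_{k\ge2}r^{k-2}\phi_k(\varphi)$, a finite sum with piecewise smooth $\phi_k$.

For a homogeneous harmonic polynomial $P_k$ of degree $k$,

$$\Delta\big(r^k\psi(\varphi)+P_k\log r\big)=r^{k-2}(\psi''+k^2\psi)+2kr^{-2}P_k.$$

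We can make the right side equal to $-\nu^{-1}r^{k-2}\phi_k$. Indeed, choose $P_k$ to match the Fourier modes of order $k$, and then solve for a periodic, piecewise smooth $\psi\in W^{2,\infty}$.

The control $\bar u$ is locally Lipschitz, so $\bar y\in C^{2,1/2}_{\rm loc}$. Since $-\nu\Delta v=y_d-\bar y$, the function $v$ differs from the sum of these particular solutions by a $C^{4,1/2}$ function. On each closed sector $K$, Taylor expansion therefore gives

$$v=\sum_{k\le4}(H_k+P_k\log r)+w,\qquad\|w(s\,\cdot)\|_{C^{4,1/2}(S)}\le cs^{9/2},$$

where $S:=K\cap\{1/4\le|\xi|\le2\}$. Here $P_0=P_1=0$, and $H_k$ is homogeneous of degree $k$ and smooth on $K\setminus\{0\}$.

Within $K$, the function $\nu\Delta^2v=-\Delta y_d-\bar u$ has a nonzero limit at the origin, because $\bar u(0)=\beta$. Hence some pair $(H_k,P_k)$ is nonzero on $K$. Take the least such $k$. There are two cases as $s\to0$.

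- If $P_k\ne0$, then $v_s:=v(s\,\cdot)/(s^k\log s)$ tends to $P_k$ in $C^{4,1/2}(S)$. The limit is a nonzero polynomial of degree at most four.
- If $P_k=0$, then $v_s:=v(s\,\cdot)/s^k$ tends to $H_k$ in the same norm. For $k=4$, the function $\Delta^2H_k$ is a nonzero constant. For $k<4$ it is zero, so the angular part of $H_k$ is a nontrivial solution of a homogeneous linear ordinary differential equation of order four.

In either case the limit has no zero of order greater than four in $S$. For small $s$, the functions $v_s$ are thus bounded in $C^{4,1/2}(S)$, and $\sum_{j\le4}|\nabla^jv_s|$ is bounded below.

Taylor's formula and (2.6) now verify (4.1) on $K\cap\{s/2\le|x|\le s\}$, uniformly in $s$. Here $\omega=K$ is cut off at the disk, $D=4$, $\alpha=1/2$, and $R$ is a small multiple of $s$. They also give $h^4\le c\|v\|_{x,h}$ for $h\le R$.

By Theorem 4.1, applied to boundedly many pieces, the part of $N_h$ in this annulus is covered by $cs/h$ balls of radius $h$. Sum over dyadic $s\ge ch$, and cover the remaining disk by $c$ balls. This proves (3.1), and (4.3) gives (3.2) with $\kappa=1/4$. □

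## 6. A counterexample.

We prove Theorem 3.5 by constructing a radial solution of (2.1). Assume that $B_{3R}(0)\subset\Omega$.

Since $a<0<b$, there is a radial $q_0\in C_c^\infty(B_{2R})$ with $a\le q_0<b$ and $\int q_0=0$ that equals $a$ on some small ball $B_\rho$. Fix a radial $\psi\in C_c^\infty(B_{3R}\setminus\bar B_{2R})$ with $\int\psi=1$. Let $C\subset(\rho/2,\rho)$ be a Cantor set of positive length, and let $r_n$ be the midpoints of its bounded gaps.

Near $r=r_n$, solve the radial ordinary differential equation

$$\nu\Delta^2\phi+\phi^+=0,\qquad\phi'(r_n)=1,\quad\phi(r_n)=\phi''(r_n)=\phi'''(r_n)=0,$$

whose nonlinearity $\phi^+=\max(\phi,0)$ is Lipschitz. Multiply the solution by a nonnegative smooth cutoff that equals one near $r_n$. Choose its support inside the gap, and so small that $r_n$ is the only zero of $\phi$ there. Call the product $\phi_n$. Then $\phi_n\in C^4_c$, and

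$$f_n:=\nu\Delta^2\phi_n+\phi_n^+\in C_c^\infty.$$

Indeed, $f_n$ vanishes near $r=r_n$, and both of its terms are smooth elsewhere.

Choose $\varepsilon_n>0$ with $\varepsilon_n(\|\phi_n\|_{C^4}+\|f_n\|_{C^n})\le\varepsilon2^{-n}$, and put

$$t:=\sum_n\varepsilon_n\int\phi_n^+\,dx,\qquad q:=q_0+\sum_n\varepsilon_n\phi_n-t\psi.$$

For small $\varepsilon$,

$$\bar u:=\Pi_{[a,b]}q=q_0+\sum_n\varepsilon_n\phi_n^+-t\psi.$$

This function is radial and has integral zero. Its Newtonian potential $\bar y$ therefore has compact support in $\Omega$. With $\bar p:=-\nu q$ and $y_d:=\bar y-\nu\Delta q$, the system (2.1) is satisfied, so $\bar u$ is optimal. Moreover,

$$-\Delta y_d=(\nu\Delta^2+1)(q_0-t\psi)+\sum_n\varepsilon_nf_n\in C^\infty,$$

and hence $y_d\in C_c^\infty(\Omega)$.

Each sphere $|x|=r_n$ belongs to $\partial\mathcal A$, and $\nabla\bar u$ jumps across it. These spheres accumulate at every point of $\{x:|x|\in C\}$. This set of positive measure therefore lies in $\partial\mathcal A$. If the interior of an element $T$ meets it, that interior also meets one of the spheres, so $\bar u\notin H^2(T)$. On any mesh, such elements cover the set up to measure zero. Theorem 3.5 is proved. □
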